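# The Price of a Wrong Diffusion Model in Influence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

How wrong can an influence estimate be when the diffusion model behind it is wrong? Model bias is the main argument for learning influence functions directly from cascades, but its size does not seem to have been quantified. A fitted network on $d$ nodes has about $d^2$ free parameters, so one might hope that it can imitate any other model within a constant factor. In this paper, we show that the three standard models behave very differently. In the worst case, the best linear threshold network is off by a factor of $\Theta(d^{1/3})$. The best discrete-time independent cascade network is off by a factor between $\tilde\Omega(d^{1/12})$ and $O(d^{1/4})$. A continuous-time network with unrestricted transmission functions can always come within $O(\log d)$. Each discrete-time model suffers its lower bound already when the truth is the other one. Our main tool is a saturation theorem for arbitrary directed independent cascade networks.

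## 1. Introduction

The influence of a set of source nodes is the expected number of nodes that it eventually activates (Kempe et al., 2003). It is commonly estimated in two stages, by fitting a diffusion model to cascades and then evaluating the fitted model. Du et al. (2014) argued that a wrong choice of model can bias this estimate badly, and proposed to learn a general coverage function instead. Their evidence for the bias comes from simulations with particular fitting procedures. Later theory has bounded the number of cascades needed to learn within a given class (Narasimhan et al., 2015; He et al., 2016).

However, this leaves open whether the bias is due to the model or to the way it is fitted. Small examples show that the independent cascade and linear threshold models are not exactly equivalent (Chen et al., 2013), but they do not rule out a constant-factor approximation. Moreover, influence estimation asks little of a fitted network. It may use edges that do not exist and activate the wrong nodes, as long as it activates about the right number of them.

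Given this freedom, can one diffusion model stand in for the others? We answer by comparing the true influence function with the *best* member of each model class. Our lower bounds therefore hold for every fitting procedure and every amount of data. The results are as follows.

**Tight price for linear thresholds.** Every influence function is within a factor $O(d^{1/3})$ of a linear threshold influence function. This is optimal, even when the truth is a deterministic independent cascade network.

**Polynomial price for independent cascades.** No independent cascade network approximates a certain linear threshold network within a factor better than $\Omega(d^{1/12}/\sqrt{\log d})$. The hard network is the complete graph with equal weights. A factor $O(d^{1/4})$ is always achievable, and we do not close this gap.

**Saturation theorem.** Suppose that no node of an independent cascade network has influence above $M\le d^{1/4}$. Then all $k$-sets can have influence of order $Mk$ only if $k=\tilde O(d/M^2)$. This is sharp up to logarithms, and there is no other assumption on the graph or its weights. Linear threshold networks can continue to $k=d/M$.

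**Strict hierarchy.** The continuous-time model approximates every influence function within $O(\log d)$. The worst-case errors of the three models are thus separated from one another by polynomial factors.

## 2. Diffusion Models and the Price of Misspecification

We use the framework of Du et al. (2014). Let $V$ be a set of $d\ge2$ nodes, and let $R\in\{0,1\}^{d\times d}$ be a random reachability matrix with unit diagonal. Write $B_j=\{s:R_{sj}=1\}$ for the set of nodes that influence $j$. A source set $S$ influences $I(S)=\{j:B_j\cap S\neq\emptyset\}$. An *influence function* is any function of the form

$$\sigma(S)=\mathbb E|I(S)|=\sum\nolimits_{j}\Pr\{B_j\cap S\ne\emptyset\}.\tag{1}$$

It is monotone and subadditive, and $|S|\le\sigma(S)\le d$. We abbreviate $\sigma(\{s\})$ to $\sigma(s)$. The three models generate $R$ as follows.

**Discrete-time independent cascade (DIC).** Each directed edge $e$ is live independently with probability $p_e\in[0,1]$. We set $R_{sj}=1$ if a live path leads from $s$ to $j$.

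**Linear threshold (LT).** The weights entering each node sum to at most one. Each node independently keeps at most one incoming edge live, choosing each edge with probability equal to its weight. Again $R$ records live paths. Here $B_j$ is a path: start at $j$ and follow the chosen edges backwards, until a node has no chosen edge or a node repeats.

**Continuous-time independent cascade (CIC)** (Du et al., 2013). Each edge has an independent positive length, drawn from its own arbitrary density. We set $R_{sj}=1$ if the distance from $s$ to $j$ is at most a deadline $T$.

We call an influence function $\widehat\sigma$ an *$(a,b)$-approximation* of $\sigma$ if

$$\sigma(S)/a\le\widehat\sigma(S)\le b\,\sigma(S)\qquad\text{for all }S\subseteq V.$$

Taking $S=V$ shows that $a,b\ge1$. The *price* of a model is the infimum of those $\alpha$ for which every influence function on $V$ has an $(\alpha,\alpha)$-approximation in that model. The approximating network has the same nodes, and its edges and parameters are unrestricted.

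**Theorem 1.** *The prices of the three models are as follows.*

| Fitted model | Lower bound | Upper bound |
|---|---|---|
| CIC | $1$ | $O(\log d)$ |
| DIC | $\Omega(d^{1/12}/\sqrt{\log d})$, with an LT truth | $O(d^{1/4})$ |
| LT | $\Omega(d^{1/3})$, with a DIC truth | $O(d^{1/3})$ |

Approximating one class of set functions everywhere by another has been studied for submodular, cut and coverage functions (Goemans et al., 2009; Badanidiyuru et al., 2012; Devanur et al., 2013). Those results do not separate diffusion models, which all give coverage functions. Work on robust influence maximization considers uncertain weights, several candidate models, or correlated edges (He & Kempe, 2016; Chen et al., 2020). It measures the quality of a chosen source set, rather than the best possible fit. We know of no earlier lower bound that grows with $d$ for either discrete-time model.

## 3. Structure of the Two Discrete-Time Models

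In both discrete-time models, every influenced node passes the influence on. We show that this constrains how $\sigma(S)$ grows with $|S|$, and that the two constraints point in opposite directions. The proofs for this section are in Appendix A.

### 3.1. Homogeneous networks

The difference is already visible on one graph. For real $\ell\ge2$, let $\mathcal K(t,\ell)$ be the complete directed graph on $t$ nodes with weight $(1-1/\ell)/t$ on every edge.

**Lemma 2.** *On $\mathcal K(t,\ell)$, both models satisfy $\sigma(S)\le\ell|S|$. Furthermore:*

*(i) under LT, if $\ell^2\le t$, then $\sigma(S)\ge\frac1{16}\min\{\ell|S|,\ t\}$;*

*(ii) under DIC, if $4\ell^3\le t$, then $\sigma(S)\ge\frac1{16}\min\{\ell|S|,\ t/\ell\}$.*

The first bound grows linearly until it reaches a constant fraction of the network. The second stops at a fraction of order $1/\ell$. We next show that both behaviors reflect limits that hold on every graph.

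### 3.2. Linear threshold influence cannot saturate early

**Lemma 3.** *Suppose that at least half of the nodes of an LT network have influence at least $\ell>0$. Then a uniformly random $k$-set $S$ satisfies $\mathbb E\,\sigma(S)\ge\frac1{32}\min\{\ell k,\ d\}$.*

Intuitively, an influential node lies on many backward paths, and few nodes can be near the end of a path. So many nodes have long backward paths of their own, and a random source set is likely to meet these paths.

### 3.3. Independent cascade influence must saturate early

The DIC case is harder, because cycles and nearly deterministic edges allow a wide range of local behavior. Fix a DIC network with $\sigma(s)\le M$ for all $s$. For $0<\beta\le1$, weaken every edge to

$$p_e(\beta)=1-(1-p_e)^\beta,$$

and let $\sigma_\beta$ be the resulting influence function. We first bound how much a large source set can lose.

**Lemma 4.** *For all $h\in(0,1]$ and all $S$, we have $\sigma_\beta(S)\ge\beta^{1/\sqrt h}\,\sigma(S)-hdM$.*

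Next, we bound the derivative in $\beta$ from below. The key quantity is the influence obtained by using the outcome of one cascade as the source set of a fresh one.

**Lemma 5.** *Let $X=I(S)$ in the network with parameter $\beta$, and let $J=\beta\frac{\partial}{\partial\beta}\sigma_\beta(S)$. Then*

*(i) $\mathbb E\,\sigma_\beta(X)\le\sigma_\beta(S)+J$;*

*(ii) $\operatorname{Var}|X|\le\min\{MJ,\ M^2\sigma_\beta(S)\}$.*

Suppose now that *every* $k$-set has very large influence. By Lemma 4, this remains true on an interval of $\beta$. Restarting from a cascade of size $k$ then gains a great deal, so by Lemma 5 influence grows quickly across the interval. Each small increase of $\beta$ halves the number of sources needed to reach $2k$ nodes. Eventually one source suffices, which is impossible when $k\ge M$. This gives the following.

**Theorem 6.** *In any DIC network with $\sigma(s)\le M$ for all $s$, and for any integer $k\in[M,d]$,*

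$$\min_{|S|=k}\sigma(S)\ \le\ 27\,\big(dMk^2\ln^2d\big)^{1/3}+49\,M\sqrt d\,\ln d .$$

In particular, let $2\le M\le d^{1/4}$ with $d$ large. If all $k$-sets have influence at least $Mk/16$, then $k=O(d\ln^2 d/M^2)$. Lemma 2(ii) attains $k=\lfloor d/M^2\rfloor$, so this threshold is sharp up to the logarithms. Under LT, Lemma 2(i) attains $k=\lfloor d/M\rfloor$.

The two lemmas adapt known techniques. Lemma 4 uses the fluctuation argument of Aizenman et al. (1987), in the decision-tree form of O'Donnell & Servedio (2007), with random extra sources as in Hutchcroft (2020). Lemma 5(i) combines Russo's formula with conditioning on a cluster, as in Aizenman & Barsky (1987). The second bound in Lemma 5(ii) is a tree-graph inequality (Aizenman & Newman, 1984). The closest qualitative relatives of Theorem 6 are the results that critical percolation and the critical contact process die out on nonamenable groups (Benjamini et al., 1999; Swart, 2009). The restart and halving argument gives a finite, quantitative statement that needs no symmetry or degree bound.

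## 4. Lower Bounds on the Price

We now confront each model with the growth pattern that it cannot produce. First, fix a set $W$ of $L$ nodes and join every node to the nodes of $W$ with probability one. This DIC network has $\sigma(S)=|S\cup W|$ for nonempty $S$.

**Theorem 7.** *Every $(a,b)$-approximation of this function by an LT network satisfies $64\,b\ge\min\{L/a,\ d/L\}$.*

*Proof.* Every node has $\widehat\sigma(s)\ge L/a$, and every $L$-set has $\widehat\sigma(S)\le2bL$. Lemma 3 with $\ell=L/a$ and $k=L$ gives $2bL\ge\frac1{32}\min\{L^2/a,d\}$. □

With $L=\lceil d^{2/3}\rceil$ and $a=b=\alpha$, we obtain $\alpha=\Omega(d^{1/3})$. The failure is not confined to unusual source sets. By Lemma 3, an error of this order occurs either on half of the single sources or on average over uniformly random $L$-sets.

In the other direction, let the truth be the LT model on $\mathcal K(d,L)$, where $2\le L\le\sqrt d$.

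**Theorem 8.** *There is an absolute constant $c>0$ such that every $(a,b)$-approximation of this function by a DIC network satisfies*

$$a^3b\ge\frac{c\,L}{\ln^2d}\qquad\text{or}\qquad ab\ge\frac{c\sqrt d}{L\ln d}.$$

*Proof.* By Lemma 2, we have $\widehat\sigma(s)\le M:=bL$ for all $s$. If $M\ge\sqrt d$, the second inequality holds. Otherwise $k=\lceil d/L\rceil$ lies in $[M,d]$, and $k\le 2d/L$. Every $k$-set has $\widehat\sigma(S)\ge d/(16a)$ by Lemma 2(i). Dividing the bound of Theorem 6 by $d$ gives

$$\frac1{16a}\le27\Big(\frac{4b\ln^2d}{L}\Big)^{1/3}+\frac{49\,bL\ln d}{\sqrt d}.$$

One of the two terms on the right is at least $1/(32a)$. □

For $L\le d^{1/3}$ and $a=b=\alpha$, both alternatives imply $\alpha=\Omega(L^{1/4}/\sqrt{\ln d})$. Taking $L=d^{1/3}$ gives the bound in Theorem 1.

Multiplying the fitted function by a calibration constant does not remove either obstruction, since it leaves the product $ab$ unchanged. Theorem 7 with $L=\lceil\sqrt d\rceil$ gives $ab=\Omega(\sqrt d)$. Theorem 8 with $L=d^{3/8}$ gives $ab=\Omega(d^{1/8}/\ln d)$.

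## 5. Upper Bounds on the Price

The discrete-time upper bounds use only one bit of information about each node, namely whether its influence exceeds a threshold. The proofs for this section are in Appendix B.

**Theorem 9.** *Every influence function has an $(O(\alpha),O(\alpha))$-approximation by an LT network with $\alpha=d^{1/3}$, and one by a DIC network with $\alpha=d^{1/4}$. In each case the network depends only on the set $\{s:\sigma(s)>\alpha^2\}$.*

In the worst case, therefore, an LT network fitted with full knowledge of $\sigma$ is only a constant factor better than one built from these $d$ bits.

The continuous-time model escapes the constraints of Section 3, because its deadline can stop influenced nodes from passing the influence on.

**Theorem 10.** *Every influence function has a $(4,\ 2\lceil24\ln d\rceil)$-approximation by a CIC network.*

This last bound is an application of standard sampling of coverage functions (Badanidiyuru et al., 2012; Borgs et al., 2014). The construction is the factorized distribution $q_j$ of Du et al. (2014), with its marginals computed from only $O(\log d)$ samples of $B_j$. Theorems 7 to 10 together prove Theorem 1.

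## 6. Conclusion

The model bias that motivates direct influence learning is intrinsic to the two discrete-time models, and it can be polynomial in the size of the network. Linear threshold influence cannot saturate early, independent cascade influence must, and so neither model can imitate the other. A deadline with flexible transmission functions reduces the bias to a logarithmic factor.

The exact exponent for DIC remains open. For the LT model on $\mathcal K(d,L)$ with $4\le L\le d^{1/3}$, our lower bound is $\tilde\Omega(L^{1/4})$, while Lemma 2(ii) with $\ell=\sqrt L$ achieves $O(\sqrt L)$. Our DIC lower bound also uses worst-case source sets, whereas the LT bound holds for random ones. Finally, we do not know the price of CIC when its transmission functions are required to be exponential.

## References

Aizenman, M. and Barsky, D. J. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108, 1987.

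Aizenman, M. and Newman, C. M. Tree graph inequalities and critical behavior in percolation models. *Journal of Statistical Physics*, 36, 1984.

Aizenman, M., Kesten, H., and Newman, C. M. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, 111, 1987.

Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., and Roughgarden, T. Sketching valuation functions. In *SODA*, 2012.

Benjamini, I., Lyons, R., Peres, Y., and Schramm, O. Critical percolation on any nonamenable group has no infinite clusters. *Annals of Probability*, 27, 1999.

Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

Chen, L., Padmanabhan, D., Lim, C. C., and Natarajan, K. Correlation robust influence maximization. arXiv:2010.14620, 2020.

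Chen, W., Lakshmanan, L. V. S., and Castillo, C. *Information and Influence Propagation in Social Networks*. Morgan & Claypool, 2013.

Devanur, N. R., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M. On the approximation of submodular functions. arXiv preprint, 2013.

Du, N., Song, L., Gomez Rodriguez, M., and Zha, H. Scalable influence estimation in continuous-time diffusion networks. In *NIPS*, 2013.

Du, N., Liang, Y., Balcan, M.-F., and Song, L. Influence function learning in information diffusion networks. In *ICML*, 2014.

Goemans, M. X., Harvey, N. J. A., Iwata, S., and Mirrokni, V. Approximating submodular functions everywhere. In *SODA*, 2009.

He, X. and Kempe, D. Robust influence maximization. In *KDD*, 2016.

He, X., Xu, K., Kempe, D., and Liu, Y. Learning influence functions from incomplete observations. In *NIPS*, 2016.

Hutchcroft, T. Locality of the critical probability for transitive graphs of exponential growth. *Annals of Probability*, 48, 2020.

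Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Narasimhan, H., Parkes, D. C., and Singer, Y. Learnability of influence in networks. In *NIPS*, 2015.

O'Donnell, R. and Servedio, R. A. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37, 2007.

Swart, J. M. The contact process seen from a typical infected site. *Journal of Theoretical Probability*, 22, 2009.

## A. Proofs for Structure of the Two Discrete-Time Models

We first prove the saturation theorem, then the linear threshold lemma, and finally the estimates for homogeneous networks. All searches below break ties by a fixed order on the edges.

### A.1. Weakening the edges

*Proof of Lemma 4.* Let $Z$ contain each node independently with probability $h$, independently of the edges. Fix $j$ and put

$$F(\beta)=\Pr\nolimits_\beta\{B_j\cap(S\cup Z)\ne\emptyset\}\ \ge h .$$

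We decide this event by a backward search that starts from $B=\{j\}$. Whenever a node enters $B$, including $j$ itself, we check whether it lies in $S\cup Z$, and stop with success if it does. Otherwise we query an unqueried edge from $V\setminus B$ into $B$, and add its tail to $B$ if the edge is live. The search fails when no such edge remains. It succeeds with probability $F(\beta)$.

Let $n$ be the number of nodes checked. Each check succeeds with conditional probability at least $h$, and at most one check succeeds. Hence

$$h\,\mathbb E n\le F.\tag{2}$$

Index by $i$ the queries to edges with $0<p_e<1$; the other edges do not depend on $\beta$. Let $\xi_i\in\{0,1\}$ be the answer, $p_i$ the probability of the edge at parameter $\beta$, and $p_i'$ its derivative. The derivative of the log-probability of the search transcript is

$$Y=\sum\nolimits_i\frac{(\xi_i-p_i)\,p_i'}{p_i(1-p_i)}.$$

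There are finitely many transcripts, so $F'=\mathbb E[Y\,\mathbb I\{\text{success}\}]$.

Write $p_i=1-e^{-y_i}$. Then $\beta p_i'=y_ie^{-y_i}$. Also $y_ie^{-y_i/2}\le p_i$, because $y\le2\sinh(y/2)$. The terms of $Y$ are martingale differences, so

$$\beta^2\,\mathbb EY^2=\mathbb E\sum_i\frac{y_i^2e^{-y_i}}{p_i}\le\mathbb E\sum_ip_i=\mathbb E\sum_i\xi_i\le\mathbb En .$$

By the Cauchy–Schwarz inequality and (2), we get $\beta F'\le\sqrt{F\,\mathbb En}\le F/\sqrt h$. Integrating gives $F(\beta)\ge\beta^{1/\sqrt h}F(1)$. Summing over $j$,

$$\mathbb E\,\sigma_\beta(S\cup Z)\ge\beta^{1/\sqrt h}\,\mathbb E\,\sigma(S\cup Z)\ge\beta^{1/\sqrt h}\,\sigma(S).$$

By subadditivity and $\sigma_\beta(s)\le\sigma(s)\le M$, the left side is at most $\sigma_\beta(S)+hdM$. □

### A.2. Restarting a cascade

*Proof of Lemma 5.* In this proof, $p_e$ stands for $p_e(\beta)$. Let $G_e\ge0$ be the increase in $|X|$ when $e$ is switched from dead to live. It depends only on the other edges, and $\partial\sigma_\beta(S)/\partial p_e=\mathbb EG_e$.

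For $p_e=1-e^{-y}$, we have $\beta p_e'=ye^{-y}\ge p_e(1-p_e)$. Both sides vanish when $p_e\in\{0,1\}$. Therefore

$$J\ge\sum\nolimits_ep_e(1-p_e)\,\mathbb EG_e=\sum\nolimits_ep_e\,\mathbb E\big[G_e\,\mathbb I\{e\text{ is dead}\}\big].\tag{3}$$

(i) For $v\notin U$, let $\sigma^U(v)$ be the influence of $v$, at parameter $\beta$, in the network with the nodes of $U$ deleted.

Suppose that $X=U$, and let $e=(u,v)$ with $u\in U$ and $v\notin U$. Then $e$ is dead, and $G_e$ is the number of nodes reachable from $v$ within $V\setminus U$. The event $\{X=U\}$ depends only on edges with tail in $U$, so $\mathbb E[G_e\mid X=U]=\sigma^U(v)$. Hence (3) gives

$$J\ge\sum_U\Pr\{X=U\}\sum_{u\in U,\ v\notin U}p_{uv}\,\sigma^U(v).$$

In a fresh cascade from $U$, a live path to a node outside $U$ has a last edge leaving $U$. A union bound over this edge gives

$$\sigma_\beta(U)\le|U|+\sum_{u\in U,\ v\notin U}p_{uv}\,\sigma^U(v).$$

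Averaging over $U=X$ proves (i).

(ii) Reveal $X$ by a forward search that starts from $A=S$. At step $i$, query an unqueried edge $e_i$ from $A$ to $V\setminus A$, and add its head to $A$ if the edge is live. Let $p_i$ be its probability and $\xi_i$ the answer. The Doob martingale of $|X|$ has increments $(\xi_i-p_i)D_i$, where $D_i$ is the conditional expectation of $G_{e_i}$ given the earlier answers. So

$$\operatorname{Var}|X|=\mathbb E\sum\nolimits_ip_i(1-p_i)D_i^2 .$$

Every node counted by $G_{e_i}$ is reached from the head of $e_i$ by a live path inside $V\setminus A$. No edge inside $V\setminus A$ has been queried, so $0\le D_i\le M$. It follows that

$$\operatorname{Var}|X|\le M\sum\nolimits_ep_e(1-p_e)\,\mathbb E\big[G_e\,\mathbb I\{e\text{ is queried}\}\big]\le MJ,$$

where the last step is (3). It also follows that

$$\operatorname{Var}|X|\le M^2\,\mathbb E\sum\nolimits_ip_i=M^2\,\mathbb E\sum\nolimits_i\xi_i\le M^2\sigma_\beta(S).\qquad\square$$

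### A.3. The saturation theorem

*Proof of Theorem 6.* Define

$$N=\min_{|S|=k}\sigma(S),\qquad h=\frac N{4dM},\qquad\rho=\min\Big\{\frac N{8k},\ \sqrt{\frac N{8M}}\Big\}.$$

We claim that

$$\rho\le17\,\sqrt{dM/N}\,\ln d.\tag{4}$$

Depending on which term attains the minimum in $\rho$, this gives $N^3\le136^2\,dMk^2\ln^2d$ or $N\le17\sqrt8\,M\sqrt d\ln d$. Either inequality implies the theorem.

Suppose that (4) fails, that is, $\rho>8.5\ln d/\sqrt h$. Since $N\le d$ and $M\ge1$, we have $h\le1/4$. Hence $\rho>8$ and $d\ge N\ge64k$. Consider the interval $2^{-\sqrt h}\le\beta\le1$. On this interval, Lemma 4 gives

$$\sigma_\beta(U)\ge N/2-N/4=N/4\qquad\text{whenever }|U|\ge k.\tag{5}$$

**Growth.** Take $\beta$ in the interval and any $S$ with $2k\le\sigma_\beta(S)\le4k$. Let $X$ and $J$ be as in Lemma 5. By Cantelli's inequality and Lemma 5(ii),

$$\Pr\{|X|\ge k\}\ge\frac{k^2}{k^2+\operatorname{Var}|X|}\ge\frac{k^2}{k^2+MJ}.$$

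Combining this with (5) and Lemma 5(i),

$$4k+J\ \ge\ \mathbb E\,\sigma_\beta(X)\ \ge\ \frac N4\cdot\frac{k^2}{k^2+MJ}.$$

If $MJ\le k^2$, then $4k+J\ge N/8\ge\rho k$. If $MJ>k^2$, then

$$(4k+J)^2\ge(4k+J)J\ge Nk^2/(8M)\ge\rho^2k^2.$$

In both cases $J\ge(\rho-4)k\ge\rho k/2$.

Now $J$ is the derivative of the nondecreasing function $\sigma_\beta(S)$ with respect to $\ln\beta$. So, within the interval, any set with influence at least $2k$ has influence at least $4k$ once $\ln\beta$ has increased by $4/\rho$.

**Halving.** Start at $\beta=2^{-\sqrt h}$ with any set of $2k$ nodes, which has influence at least $2k$. Increase $\ln\beta$ by $4/\rho$, and split the set into two parts whose sizes differ by at most one. By subadditivity, one part has influence at least $2k$. Keep that part and repeat.

A single node remains after at most $\lceil\log_2(2k)\rceil\le\log_2d$ rounds. The total increase of $\ln\beta$ is at most

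$$\frac4\rho\log_2d<\frac{4\sqrt h}{8.5\ln2}<\sqrt h\,\ln2,$$

so every round takes place within the interval. The remaining node $s$ satisfies $\sigma(s)\ge\sigma_\beta(s)\ge2k>M$, a contradiction. □

### A.4. Linear threshold networks

In the next two proofs we use the following elementary fact. A uniformly random $k$-subset of a $t$-set meets a fixed $n$-subset with probability at least

$$1-e^{-nk/t}\ge\tfrac12\min\{1,\ nk/t\}.\tag{6}$$

*Proof of Lemma 3.* Call a node $u$ *late* on the backward path from $j$ if $u$ lies on the path and the part from $u$ onwards, including $u$, has at most $\ell/4$ nodes. Each path has at most $\ell/4$ late nodes.

Condition on the part of the path from $j$ up to its arrival at $u$. This fixes only the choices of the nodes before $u$. The rest of the path is distributed as a fresh backward path from $u$ that is also stopped at those earlier nodes. It is therefore stochastically no longer than $B_u$, and

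$$\Pr\{u\text{ is late on the path from }j\}\ge\Pr\{u\in B_j\}\,\Pr\{|B_u|\le\ell/4\}.$$

Let $U=\{u:\sigma(u)\ge\ell\}$. Sum over all $j$ and all $u\in U$, using $\sum_j\Pr\{u\in B_j\}=\sigma(u)$. This gives

$$\frac{d\ell}4\ge\ell\sum_{u\in U}\Pr\{|B_u|\le\ell/4\}.$$

Since $|U|\ge d/2$, we obtain $\sum_u\Pr\{|B_u|>\ell/4\}\ge d/4$. By (1) and (6),

$$\mathbb E\,\sigma(S)\ge\frac d8\min\Big\{1,\frac{\ell k}{4d}\Big\}\ge\frac1{32}\min\{d,\ell k\}.\qquad\square$$

### A.5. Homogeneous networks

*Proof of Lemma 2.* (i) A backward path with $i$ nodes gains another node with probability $(1-1/\ell)(1-i/t)$. So $\mathbb E|B_j|\le\ell$. By symmetry $\sigma(s)=\mathbb E|B_j|$, and subadditivity gives the upper bound.

For $i=\lfloor\ell/2\rfloor$, we have $\ell/2<i+1\le\ell$, and

$$\Pr\{|B_j|\ge i+1\}\ge1-\frac i\ell-\frac{i(i+1)}{2t}\ge\frac14 .$$

For uniformly random $j$, the set $B_j$ is uniform given its size. Hence (6) gives $\sigma(S)\ge\frac t8\min\{1,\ell|S|/(2t)\}$, which implies the lower bound.

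(ii) Let $p=(1-1/\ell)/t$ and $X=I(S)$. Reveal the outgoing edges of the reached nodes, one node at a time. If $x$ nodes have been reached so far, the next step adds $p(t-x)$ nodes in expectation. There are $|X|$ steps, and always $0\le x\le|X|$. Therefore

$$|S|+pt\,\sigma(S)-p\,\mathbb E|X|^2\ \le\ \sigma(S)\ \le\ |S|+pt\,\sigma(S).$$

The right inequality gives $\sigma(S)\le\ell|S|$. Lemma 5(ii) with $M=\ell$ and $\beta=1$ then gives $\mathbb E|X|^2\le\ell^2|S|^2+\ell^3|S|$. The left inequality now yields

$$\sigma(S)\ge\ell|S|\Big(1-\frac{\ell^2|S|}t-\frac{\ell^3}t\Big)\ge\frac{\ell|S|}2\qquad\text{for }|S|\le k_0:=\Big\lfloor\frac t{4\ell^2}\Big\rfloor .$$

Since $k_0\ge t/(8\ell^2)$, larger sets have influence at least $t/(16\ell)$ by monotonicity. □

## B. Proofs for Upper Bounds on the Price

### B.1. Discrete-time models

*Proof of Theorem 9.* We may assume $\alpha\ge8$, since for bounded $d$ the empty network suffices. Call $s$ *strong* if $\sigma(s)>\alpha^2$, and *weak* otherwise. Let $t$ be the number of weak nodes.

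If $S$ contains only weak nodes, then $|S|\le\sigma(S)\le\min\{\alpha^2|S|,d\}$. Otherwise $\max\{\alpha^2,|S|\}\le\sigma(S)\le d$. So it suffices to build a network such that, for absolute constants $c,C>0$,

$$c\min\{\alpha|S|,\ d/\alpha\}\le\widehat\sigma(S)\le C\alpha|S|\qquad\text{if }S\text{ contains only weak nodes},\tag{7}$$

$$c\,d/\alpha\le\widehat\sigma(S)\le C(\alpha^3+\alpha|S|)\qquad\text{if }S\text{ contains a strong node}.\tag{8}$$

**Linear threshold.** Here $d=\alpha^3$, so the upper bound in (8) is automatic. If there are strong nodes, arrange them on a directed cycle with unit weights, and fix one of them, $w$. A single strong node needs no edge.

*Case $t\ge\alpha^2$.* Put $\mathcal K(t,\alpha)$ on the weak nodes. If $w$ exists, add an edge of weight $1/\alpha$ from $w$ to each weak node. The weights entering each node sum to at most one. No edge leads from a weak node to a strong one, so Lemma 2(i) gives (7).

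Each weak node on a backward path chooses $w$ with probability $1/\alpha$, and this happens at most once per path. So the path from a weak node reaches $w$ with probability $1/\alpha$ times its expected number of weak nodes. Summing over the weak starting nodes and using Lemma 2(i),

$$\widehat\sigma(w)\ge\frac1\alpha\sum_{s\text{ weak}}\widehat\sigma(s)\ge\frac t{16}\ge\frac d{16\alpha}.$$

Every strong node reaches $w$, which proves (8).

*Case $t<\alpha^2$.* There are at least $d/2$ strong nodes. Lower the weight of the cycle edge entering $w$ to $1/2$, and add an edge of weight $1/(2\alpha^2)$ from each weak node to $w$. The weights entering $w$ sum to at most one.

A set of weak nodes has $\widehat\sigma(S)=|S|+(d-t)|S|/(2\alpha^2)$. This lies between $\alpha|S|/4$ and $\alpha|S|$, which proves (7). The whole cycle is live with probability $1/2$, so every strong node has influence at least $d/4$. This proves (8).

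**Independent cascade.** Here $d=\alpha^4$.

*Case $t>d/2$.* Put $\mathcal K(t,\alpha)$ on the weak nodes. Since $4\alpha^3\le t$, Lemma 2(ii) gives (7). Fix a set $W$ of $\lceil\alpha^2\rceil$ weak nodes, and join every strong node to all of $W$ with probability one. If $S$ contains a strong node, then

$$\alpha^3/32\le\widehat\sigma(W)\le\widehat\sigma(S)\le|S|+\alpha(|S|+|W|),$$

which proves (8).

*Case $t\le d/2$.* Arrange a set $W$ of $\lceil\alpha^3\rceil$ strong nodes on a directed cycle with probability one, and fix $w\in W$. Join every strong node outside $W$ to $w$ with probability one. Join every weak node to $w$ with probability $\alpha^{-2}$.

If $S$ contains a strong node, then $\widehat\sigma(S)=|S\cup W|$, which proves (8). Otherwise

$$\widehat\sigma(S)=|S|+|W|\big(1-(1-\alpha^{-2})^{|S|}\big).$$

The last factor lies between $\frac12\min\{1,|S|/\alpha^2\}$ and $|S|/\alpha^2$, which proves (7). □

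### B.2. Continuous-time model

*Proof of Theorem 10.* Let $K=\lceil24\ln d\rceil$. For each $j$, draw $K$ copies of $B_j$, with all $dK$ draws independent. Let $q_{sj}$ be the fraction of the copies of $B_j$ that contain $s$.

For $s\ne j$, give the edge $(s,j)$ a length that is uniform on $(T/2,T)$ with probability $q_{sj}$, and uniform on $(T,2T)$ otherwise. Every path with two or more edges misses the deadline. Hence $S$ influences $j$ with probability

$$\widehat f_j(S)=1-\prod\nolimits_{s\in S}(1-q_{sj}).$$

This also holds for $j\in S$, because $q_{jj}=1$.

Let $n_j(S)\le K$ be the number of copies of $B_j$ that meet $S$. We have $\sum_{s\in S}q_{sj}\ge n_j(S)/K$, and $\widehat f_j(S)=0$ when $n_j(S)=0$. So

$$\frac{n_j(S)}{2K}\le1-e^{-n_j(S)/K}\le\widehat f_j(S)\le n_j(S).\tag{9}$$

The total $n(S)=\sum_jn_j(S)$ is a sum of independent indicators with mean $K\sigma(S)\ge K|S|$. By the Chernoff bounds, it lies outside $[K\sigma(S)/2,\ 2K\sigma(S)]$ with probability at most $2e^{-K|S|/8}\le2d^{-3|S|}$. The sum of these probabilities over all nonempty $S$ is at most $2/(d^2-1)<1$.

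Some draw is therefore good for every $S$. For that draw, summing (9) over $j$ gives $\sigma(S)/4\le\widehat\sigma(S)\le2K\sigma(S)$. □
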